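\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Lower Bounds for Spatial Branch-and-Bound on Kolmogorov--Arnold Networks Relaxed Via Univariate Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
{\small
Deterministic global optimization over a Kolmogorov--Arnold Network (KAN) can be based on the exact envelopes of its univariate edge functions. Li et al.\ recently proposed this relaxation for polynomial KANs, proved that its bound is exact for monotone generalized additive models, and left its use in spatial branch-and-bound for future work. We determine how well such a method can perform when the network is designed to suit it. For $d\ge2$ inputs and any tolerance $\eps$ below an absolute constant, there is a $1$-Lipschitz function on the unit cube with the following property. Every KAN with at most $4^d$ nodes that approximates it within $\eps$ has a sub-box on which closing the optimality gap to $\eps$ takes $\eps^{-\Omega(d)}$ leaves. The edge functions may be any continuous functions, and any node may be branched on. For fixed $d$, small $\eps$, and networks with $s$ nodes, where $4^d\le s\le c_d(\log(1/\eps)/\log\log(1/\eps))^{d-1}$, we show that the optimal worst-case number of leaves is $\eps^{-\Theta_d(s^{-1/(d-1)})}$. Polynomial KANs of unrestricted degree attain this rate. The obstruction comes from convexifying one edge at a time. If the edges leaving each node are convexified together, a polynomial KAN with $O(d^2)$ nodes, again of unrestricted degree, needs only $d+2$ leaves on every box.
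}

\section{Introduction}

Deterministic global optimization certifies a solution by proving a lower bound on the objective. Spatial branch-and-bound obtains this proof by subdividing the ranges of the variables until a convex relaxation is strong enough on every piece \cite{mccormick,ts}. The number of pieces depends on the relaxation, and also on the formula chosen to represent the objective.

When the objective is a surrogate model, the formula is ours to choose. A surrogate is often built once and then optimized under many different variable bounds. It is therefore natural to look for a representation that is both accurate and easy to optimize over every box.

Kolmogorov--Arnold Networks (KANs) \cite{liu} are attractive candidates. Each node of a KAN is a sum of univariate functions of earlier nodes. By Kolmogorov's theorem \cite{kolmogorov}, one hidden layer of $2d+1$ nodes represents every continuous function on $[0,1]^d$, so the complexity of a function can be moved entirely into the univariate components. Li, Ovalle, P\'oczos, Laird, Grossmann and Pe\~na \cite{li} compute the exact envelopes of polynomial components by a continuous Graham Scan, and relax the network by enclosing each component between its envelopes. They prove that the resulting bound equals the minimum for polynomial generalized additive models (GAMs) with a monotone link, so these models need no branching on any box. They also report strong root bounds on random networks, and propose incorporating the relaxation into spatial branch-and-bound. Related approaches use mixed-integer formulations of spline KANs \cite{karia} and piecewise affine abstractions \cite{schwartz}. This raises the question of whether every function has a small KAN on which exact univariate envelopes, together with a little branching, suffice.

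The known limitations do not answer this question. Lower bounds for branch-and-bound in integer programming \cite{jeroslow,dey,glaser} and analyses of the cluster effect \cite{du} start from a given formulation or bounding scheme. The classical $\eps^{-d}$ bound for Lipschitz minimization \cite{ny} concerns black-box access, whereas our network is built with full knowledge of the function. Parameter counts for spline KANs \cite{ni} do not apply when the edge functions are unrestricted. The closest results come from neural network certification. Every continuous function can be approximated by a sufficiently large network whose interval bounds are nearly tight on all boxes \cite{baader20,wang}. For some simple functions, no ReLU network has exactly tight interval or single-neuron bounds \cite{mirman,baader24}. Multi-neuron relaxations remove that obstruction and can require fewer subdivisions \cite{mao}. These negative results rely on a fixed activation function. We know of no earlier lower bound on tree size that holds for all approximating networks with freely chosen univariate components.

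We prove such a bound, together with a matching construction. Let $T_d(s,\eps)$ be the number of leaves needed to close the gap to $\eps$ for the worst $1$-Lipschitz function of $d\ge2$ variables, the best $s$-node KAN that approximates it within $\eps$, and the worst box for that KAN. Trees may branch on any node, and they bound with the relaxation of \cite{li}, without cuts that couple different edges. For $\eps$ below an absolute constant, we show that
\[
T_d(4^d,\eps)=\eps^{-\Theta(d)} .
\]
Thus even exponentially many nodes improve on grid search by at most a constant factor in the exponent. For fixed $d$ and small $\eps$, we determine the rate at which nodes can be traded for leaves:
\[
T_d(s,\eps)=\eps^{-\Theta_d\left(s^{-1/(d-1)}\right)}
\qquad\text{for }\ 4^d\le s\le c_d\left(\frac{\log(1/\eps)}{\log\log(1/\eps)}\right)^{d-1}.
\]
The lower bounds allow any depth and any continuous edge functions. The upper bounds use four-layer polynomial KANs of unrestricted degree. We also identify a change that removes the barrier. If the edges leaving each node are convexified simultaneously, in the sense of \cite{tawarmalani,ballerstein}, then a polynomial KAN with $O(d^2)$ nodes and unrestricted degree needs only $d+2$ leaves.

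Section~\ref{sec:background} defines the model and explains the idea of the proof. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} gives the two constructions, and Section~\ref{sec:conclusions} discusses the scope of the results.

\section{Background}\label{sec:background}

This section fixes the networks, relaxations and trees that we study, and converts a tree into a covering that is easier to analyze.

\subsection{Assumptions}

Throughout, $s>d\ge2$. A \textbf{KAN} with $d$ inputs and $s$ nodes consists of continuous functions $\phi_{uv}:\R\to\R$, one for each \textbf{edge} $(u,v)$ with $1\le u<v\le s$ and $v>d$. Its nodes take the values
\[
z_i(x)=x_i\quad(i\le d),\qquad z_v(x)=\sum_{u<v}\phi_{uv}(z_u(x))\quad(v>d),
\]
and its output is $F=z_s$. We also write $F$ for the network itself. A missing edge carries the zero function, so this definition covers layered networks and skip connections, and a network can be padded with zero nodes. As in \cite{li}, a \textbf{PKAN} is a layered KAN whose edge functions are polynomials. We do not restrict their degree. All envelopes and relaxations are evaluated exactly, and we count only the leaves of the tree.

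\subsection{Notation}

\begin{enumerate}[(1)]
\item Distances and Lipschitz constants refer to the maximum norm, and $\|\cdot\|$ is the supremum norm on $[0,1]^d$. A $1$-Lipschitz function $f$ on the cube satisfies $\max f-\min f\le1$.
\item A \textbf{box} is a product of $d$ nonempty closed subintervals of $[0,1]$, possibly degenerate. A \textbf{region} is a product $R=I_1\times\dots\times I_s$ of arbitrary intervals.
\item A \textbf{gap} of a finite set $Q\subset\R$ is a connected component of $\R\setminus Q$. A gap is \textbf{inner} for an interval $I$ if it is bounded and its closure lies in $I$. At most two gaps meet $I$ without being inner.
\item We write $z(x)=(z_1(x),\dots,z_s(x))$ and $a_+=\max\{a,0\}$. The symbol $\log$ denotes the logarithm to base two. Constants are absolute unless a subscript indicates otherwise.
\end{enumerate}

\subsection{Relaxations and Branch-and-Bound Trees}

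The \textbf{relaxation} of a KAN over a region $R$ is the convex system
\begin{equation}\label{eq:relax}
\begin{aligned}
&z_v\in I_v &&\text{for every node }v,\\
&(z_u,y_{uv})\in\conv\{(\zeta,\phi_{uv}(\zeta)):\zeta\in I_u\}&&\text{for every edge }(u,v),\\
&z_v=\textstyle\sum_{u<v}y_{uv}&&\text{for every }v>d .
\end{aligned}
\end{equation}
For compact $I_u$, the second line places $y_{uv}$ between the convex and concave envelopes of $\phi_{uv}$ on $I_u$. We call $R$ \textbf{refuted} if \eqref{eq:relax} is infeasible. The \textbf{propagated} region $\hat R$ has the factors
\[
\hat I_i=I_i\quad(i\le d),\qquad \hat I_v=I_v\cap\sum_{u<v}\phi_{uv}(\hat I_u)\quad(v>d).
\]
For $R=B\times\R^{s-d}$, minimizing $z_s$ in the relaxation over $\hat R$ gives precisely the bound of \cite[Section~4]{li} on the box $B$.

\begin{definition}[Branch-and-Bound Tree]\label{def:tree}
A \textbf{tree} for a box $B$ is a finite binary tree of regions with root $B\times\R^{s-d}$. The two children of a region arise by replacing one factor $I_v$ with two intervals whose union is $I_v$. The tree \textbf{proves} $F>\theta$ on $B$ if, for each leaf $R$, the relaxation over $\hat R$ has no solution with $z_s\le\theta$.
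\end{definition}

Branching variables and branching points are unrestricted, and propagation is free. A bound-tightening step deduced from the relaxation is a split with one child that is discarded at once, so it costs one leaf.

\begin{definition}[Optimal Tree Size]
Let $T(F,\eps)$ be the least $T$ such that, for every box $B$, some tree with at most $T$ leaves proves $F>\min_BF-\eps$ on $B$. Set
\[
T_d(s,\eps)=\sup_f\ \inf_F\ T(F,\eps),
\]
where $f$ ranges over the $1$-Lipschitz functions on $[0,1]^d$ and $F$ over the KANs with at most $s$ nodes and $\|F-f\|\le\eps$. These quantities are positive integers or $+\infty$.
\end{definition}

Sub-boxes are essential in this definition. On the whole cube, appending the edge $\zeta\mapsto\max\{\zeta,\min F\}$ leaves $F$ unchanged and closes the gap at the root.

For a box $B$, put $\Omega(B,\theta)=B\times\R^{s-d-1}\times(-\infty,\theta]$. The next lemma is the only property of trees that the lower bound uses.

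\begin{lemma}\label{lem:cover}
If a tree with $T$ leaves proves $F>\theta$ on $B$, then $\Omega(B,\theta)$ is covered by at most $2sT$ refuted regions.
\end{lemma}
\begin{proof}
Every $z\in\Omega(B,\theta)$ lies in some leaf $R$. If $z\in\hat R$, then $z$ lies in the refuted region $\hat R\cap\{z_s\le\theta\}$. Otherwise, let $v>d$ be the first index with $z_v\notin\hat I_v$. Then $z_v$ lies in one of the at most two components of the complement of the interval $\sum_{u<v}\phi_{uv}(\hat I_u)$. Consider the region whose factors are $\hat I_u$ for $u<v$, this component at $v$, and $\R$ after $v$. It contains $z$, and it is refuted because \eqref{eq:relax} forces $y_{uv}\in\phi_{uv}(\hat I_u)$. Each leaf contributes at most $1+2(s-d)\le2s$ regions.
\end{proof}

\subsection{Motivation: Boxes of Many Shapes}

Cut the unit square into vertical strips, and form a node equal to $x_2$ plus twice the index of the strip containing $x_1$. Ignoring continuity, one edge leaving this node can store the minimum of $f$ on every horizontal section of every strip. This gives exact bounds on boxes that span exactly one strip. Much wider boxes have to be subdivided, and for much narrower boxes the stored minima are too low. Informally, one node serves one shape of box.

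If side lengths are powers of $1/M$ down to $M^{-m}\approx\eps$, then boxes of a common volume come in about $m^{d-1}$ shapes. When $m^{d-1}$ is much larger than $s$, some shape should be served by no node, and a power of $M\approx\eps^{-1/m}$ leaves should be needed. The difficulty is that a single edge can store any amount of information, and the relaxation can combine the edges with different multipliers on every box. The next section deals with both points.

\section{Lower Bounds for Trees Based on Univariate Envelopes}\label{sec:lower}

The argument has three components.
\begin{enumerate}[(i)]
\item For any network, we find a shape at which a small set of thresholds finely divides the values that each node takes on a typical box.
\item We replace each edge function by a small set of samples, and show that a short proof based on these samples can exclude only a small part of such a box.
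\item We count the possible behaviors of sampled networks, and find that they are too few to recognize a random family of boxes.
\end{enumerate}
Boxes of equal volume and different shapes are a classical device in discrepancy theory and range searching \cite{roth,chazelle}. Comparing the information in a superposition with that in its target goes back to Vitushkin \cite{vitushkin}, and our count uses sign patterns in the manner of Warren \cite{warren}.

\subsection{Finding a Shape That No Node Serves}

Let $M\ge2$ be a power of two, let $m\ge1$ be an integer, and put $N=M^m$. Let $X$ be the grid of points with coordinates
\[
x_i=\frac1{2N}+\sum_{a=1}^m\omega_{i,a}M^{-a},\qquad\omega_{i,a}\in\{0,\dots,M-1\}.
\]
For a uniformly random $x\in X$, the \textbf{digits} $\omega_{i,a}$ are independent and uniform. For a \textbf{shape} $t\in\{0,\dots,m\}^d$, a \textbf{$t$-cell} is a box $\prod_i[b_iM^{-t_i},(b_i+1)M^{-t_i}]$ with integers $b_i$. Each $x\in X$ lies in exactly one $t$-cell $B_t(x)$, determined by the digits $\omega_{i,a}$ with $a\le t_i$. Its distance from every other $t$-cell is at least $1/(2N)$.

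\begin{definition}
Let $j\ge1$. A family $\cA\subseteq\{1,\dots,m\}^d$ is \textbf{$j$-separated} if its members have the same coordinate sum and, for every ordered pair of distinct members $t,t'$, we have $t_i>t'_i$ for at least $j$ indices $i$.
\end{definition}

For such a family, put $W=M^j$, and let $n$ be the number of $t$-cells. The number $n$ is the same for all $t\in\cA$, and it is a multiple of $W$.

Given a function $z:X\to\R$, the \textbf{mass} of a set $G\subseteq\R$ in a cell $B$ is the fraction of the points $x\in B\cap X$ with $z(x)\in G$. Fix $\gamma\in(0,1)$. A point $x\in X$ is \textbf{heavy} for $(z,Q,t)$ if $z(x)$ lies in a gap of $Q$ whose mass in $B_t(x)$ exceeds $\gamma$. With about $n/\gamma$ thresholds one could trivially eliminate all heavy points. The following lemma eliminates most of them, and for large $W$ it uses far fewer than $n$ thresholds.

\begin{lemma}\label{lem:shape}
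Let $\cA$ be $j$-separated with $|\cA|=8s$, and let $k\ge(8s/\gamma)^2$ be an integer. For any functions $z_1,\dots,z_s:X\to\R$, there are a shape $t\in\cA$ and sets $Q_1,\dots,Q_s\subset\R$ with
\[
|Q_v|\le2^{d+1}k\,n/W
\]
such that at most a quarter of the points of $X$ are heavy for some $(z_v,Q_v,t)$.
\end{lemma}
\begin{proof}
First consider a single function $z$. A \emph{parent} for $t\in\cA$ is a cell whose shape arises from $t$ by decreasing $j$ of its coordinates by one. A parent is a union of $W$ $t$-cells, and there are at most $2^dn/W$ parents for $t$.

For a parent $D$, sort the values of $z$ on $D\cap X$ with multiplicity. Let $Q(D)$ consist of the smallest value and the values of rank $\lceil a|D\cap X|/k\rceil$ for $a=1,\dots,k$. This set has at most $k$ bounded gaps, each of mass at most $1/k$ in $D$, and its unbounded gaps have mass zero in $D$. Let $Q^t$ be the union of the sets $Q(D)$ over all parents for $t$. Then $|Q^t|\le2^{d+1}kn/W$.

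\textbf{Claim.} For distinct $t,t'\in\cA$, a random $x\in X$ is heavy for both $(z,Q^t,t)$ and $(z,Q^{t'},t')$ with probability at most $2/(k\gamma^2)$.

\emph{Proof of the claim.} Choose sets $J,J'$ of $j$ indices each, with $t_i>t_i'$ on $J$ and $t'_i>t_i$ on $J'$. Condition on all digits except
\[
\alpha=(\omega_{i,t_i})_{i\in J}\qquad\text{and}\qquad\alpha'=(\omega_{i,t'_i})_{i\in J'} .
\]
The cell $B_t(x)$ does not depend on $\alpha'$, and as $\alpha$ varies it runs through the $t$-cells of a fixed parent $D$. Likewise, $B_{t'}(x)$ depends only on $\alpha'$ and runs through the $t'$-cells of a fixed parent $D'$. The two cells are therefore independent and uniform in their parents.

Suppose that $x$ is heavy at both shapes. Since $Q(D)\subseteq Q^t$ and $Q(D')\subseteq Q^{t'}$, there are bounded gaps $G$ of $Q(D)$ and $G'$ of $Q(D')$ that both contain $z(x)$, such that $G$ has mass above $\gamma$ in $B_t(x)$ and $G'$ has mass above $\gamma$ in $B_{t'}(x)$. For a fixed pair $(G,G')$, Markov's inequality and independence show that these two mass conditions hold with probability at most $(k\gamma)^{-2}$. At most $2k$ pairs $(G,G')$ intersect, because their intersections are disjoint open intervals, each beginning at the left endpoint of one of the at most $2k$ gaps. A union bound proves the claim.

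Let $h(x)$ be the number of shapes $t\in\cA$ for which $x$ is heavy for $(z,Q^t,t)$. Since $h\le1+\binom h2$, the claim gives
\[
\E\,h\le1+\binom{8s}{2}\frac{2}{k\gamma^2}\le2 .
\]
Now apply this to each of $z_1,\dots,z_s$ and average over the $8s$ shapes. For some $t$, the probabilities of being heavy for the $s$ functions sum to at most $2s/(8s)=1/4$.
\end{proof}

\subsection{Replacing Envelopes by Samples}

A line that lies below finitely many points of a graph may cross the graph elsewhere. We now choose samples that confine these crossings to a few gaps, for all intervals and all lines at once. This is the step that uses the fact that each edge is convexified in the plane.

\begin{lemma}\label{lem:sample}
Let $\phi:\R\to\R$ be continuous, let $L\ge1$ be an integer, and let $|Q|\le2^L$. There is a set $S\supseteq Q$ with $|S\setminus Q|\le4L|Q|$ and the following property. Let $I$ be any interval, and let $\Pi$ be a closed half-plane containing $(\zeta,\phi(\zeta))$ for all $\zeta\in S\cap I$. Then at most $2L$ of the gaps of $Q$ that are inner for $I$ contain a point $\zeta$ with $(\zeta,\phi(\zeta))\notin\Pi$.
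\end{lemma}
\begin{proof}
Write $Q=\{q_0<q_1<\cdots\}$. A \emph{run} is an interval $[q_{a2^h},q_{(a+1)2^h}]$ with integers $a,h\ge0$. Each bounded gap lies in at most $L$ runs. For every run $Y$ and every gap $G\subset Y$, consider the points of the closure $\overline G$ at which $\phi$ equals its convex envelope on $Y$. They form a compact set. If it is nonempty, add its least and greatest elements to $Q$. Do the same for the concave envelope. The resulting set $S$ has the stated size.

The closures of the gaps that are inner for $I$ form a union of at most $2L$ runs contained in $I$. It thus suffices to show that, over a run $Y\subseteq I$, the graph leaves $\Pi$ in at most one gap.

If the boundary of $\Pi$ is vertical, the graph does not leave $\Pi$ over $Y$, since both endpoints of $Y$ are samples. By symmetry, we may now assume that $\Pi=\{(\zeta,y):y\ge\ell(\zeta)\}$ with $\ell$ affine, and that $\phi<\ell$ somewhere on $Y$. Let $g$ be the convex envelope of $\phi$ on $Y$. The set $U=\{\zeta\in Y:g(\zeta)<\ell(\zeta)\}$ is an interval containing every point of $Y$ where $\phi<\ell$.

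Let $\zeta^*$ minimize $\phi-\ell$ on $Y$. Then $\zeta^*\in U$, and $g(\zeta^*)=\phi(\zeta^*)$ because $\ell+\min_Y(\phi-\ell)$ is a convex minorant of $\phi$. Choose a gap $G\subset Y$ with $\zeta^*\in\overline G$, and let $a\le\zeta^*\le b$ be the extreme points of $\{\zeta\in\overline G:g(\zeta)=\phi(\zeta)\}$. Both are samples, so $g=\phi\ge\ell$ at $a$ and at $b$. Hence $U\subseteq(a,b)\subseteq G$.
\end{proof}

Given finite sets $S_1,\dots,S_s$, the \textbf{sampled relaxation} over a region $R$ is
\begin{equation}\label{eq:sampled}
z_v\in\conv(S_v\cap I_v),\qquad
(z_u,y_{uv})\in\conv\{(\zeta,\phi_{uv}(\zeta)):\zeta\in S_u\cap I_u\},\qquad
z_v=\sum_{u<v}y_{uv},
\end{equation}
with the same ranges of indices as in \eqref{eq:relax}. We call $R$ \textbf{refuted on the samples} if this system is infeasible. Every refuted region is refuted on the samples. The converse can fail, and a region refuted on the samples may even contain true points $z(x)$. The next lemma locates those points.

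\begin{lemma}\label{lem:exception}
Let $|Q_u|\le2^L$ for every node $u$. Suppose that $S_u$ contains $Q_u$ and, for each edge $(u,v)$, the set that Lemma~\ref{lem:sample} gives for $\phi_{uv}$ and $Q_u$. If $R$ is refuted on the samples, there is a list of at most $2s^2L$ pairs $(v,G)$, with $G$ a gap of $Q_v$, such that every $x$ with $z(x)\in R$ satisfies $z_v(x)\in G$ for some listed pair.
\end{lemma}
\begin{proof}
For every $v$, list the at most two gaps of $Q_v$ that meet $I_v$ without being inner. If $z(x)\in R$ avoids them, then $z_v(x)$ lies in $Q_v\cap I_v$ or in an inner gap, and so $z_v(x)\in\conv(S_v\cap I_v)$. In particular, we are done if some $S_v\cap I_v$ is empty.

Otherwise, give each edge its own copy $z_{uv}$ of the variable $z_u$. Let $\mathcal K$ be the product of all the convex hulls in \eqref{eq:sampled}, with a factor in the variable $z_v$ for each node and a factor in $(z_{uv},y_{uv})$ for each edge. This nonempty polytope is disjoint from the linear subspace
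\[
\mathcal E=\Big\{z_{uv}=z_u\ \text{ for all edges},\quad z_v=\sum_{u<v}y_{uv}\ \text{ for all }v>d\Big\}.
\]
Hence some linear functional vanishes on $\mathcal E$ and is positive on $\mathcal K$. Write it as a sum of functionals $\lambda_v$ and $\lambda_{uv}$ of the factors. Their minima $b_v$ and $b_{uv}$ over the respective factors have a positive sum.

For each edge with $\lambda_{uv}\ne0$, apply Lemma~\ref{lem:sample} to $I_u$ and the half-plane $\{\lambda_{uv}\ge b_{uv}\}$, and list the at most $2L$ resulting gaps of $Q_u$. The list now has at most $2s+s^2L\le2s^2L$ entries. If $z(x)\in R$ avoided all of them, then
\[
\lambda_v(z_v(x))\ge b_v\qquad\text{and}\qquad\lambda_{uv}\big(z_u(x),\phi_{uv}(z_u(x))\big)\ge b_{uv}
\]
for all nodes and edges. The left sides sum to zero, since their arguments form a point of $\mathcal E$. This is a contradiction.
\end{proof}

\subsection{Counting Sampled Networks}

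Fix a shape $t$ and positive integers $q$ and $T$. A \textbf{data set} consists of $q$ increasing sample points for each node, the values of each edge function $\phi_{uv}$ at the $q$ samples of $u$, and a threshold $\theta$. These numbers determine \eqref{eq:sampled} for every region. A $t$-cell $B$ is \textbf{hard} for the data set if $\Omega(B,\theta)$ cannot be covered by at most $T$ regions that are refuted on the samples.

We use the following consequence of Warren's theorem \cite{warren}, in the form due to Pollack and Roy \cite{pr}; see also \cite[Theorem~6.2.1]{matousek}. A family of $P\ge1$ real polynomials of degree at most $\Delta\ge1$ in $V\ge2$ variables realizes at most $(50\Delta P)^V$ sign vectors in $\{-,0,+\}^P$.

\begin{lemma}\label{lem:count}
As the data set varies, the set of hard $t$-cells takes at most $(sqN)^{Cs^4q}$ different values, where $C$ is an absolute constant.
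\end{lemma}
\begin{proof}
A data set consists of at most $V=s^2q$ real numbers. Introduce a convex weight for each sample in each hull of \eqref{eq:sampled}, including the samples outside the region, and eliminate $z$ and $y$. The system becomes $Aw=b$, $w\ge0$, together with the requirement that the weights of samples outside the region vanish. The matrix $[A\mid b]$ does not depend on the region. It has at most $\rho=2s^2$ rows and at most $V$ columns, and its entries are affine functions of the data.

By Carath\'eodory's theorem, the system is feasible exactly when $b$ is a nonnegative combination of linearly independent permitted columns. Independence and membership in a span are decided by the vanishing of minors, and the signs of the coefficients are given by Cramer's rule. Thus the signs of the square minors of $[A\mid b]$ determine feasibility for every set of permitted columns. There are at most $2^\rho(V+1)^\rho$ such minors, each of degree at most $\rho$.

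Add to these polynomials the differences between each input sample and each of $0,1/N,\dots,1$, and the differences between each output sample and $\theta$. This adds at most $V(N+2)$ polynomials.

Suppose that two data sets, with thresholds $\theta$ and $\theta'$, have the same sign vector. For each node there is an increasing bijection of $\R$ that takes the samples of the first data set to those of the second. We may choose it to fix $0,1/N,\dots,1$ at each input, and to send $\theta$ to $\theta'$ at the output. The product of these bijections maps regions to regions, preserves the permitted columns, and maps $\Omega(B,\theta)$ onto $\Omega(B,\theta')$ for every $t$-cell $B$. The two data sets therefore have the same hard cells. The bound on sign vectors completes the proof.
\end{proof}

\subsection{Functions That Are Hard for Every Network}

We now combine the three components. The set $H$ below is chosen before the network.

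\begin{lemma}\label{lem:hard}
There is an absolute constant $K$ with the following property. Suppose that $\{1,\dots,m\}^d$ contains a $j$-separated family $\cA$ of $8s$ shapes, and that $T$ is a positive integer with
\begin{equation}\label{eq:large}
M^j\ge(2^dmsT)^K .
\end{equation}
Then there is a nonempty set $H\subseteq X$ such that, for every KAN $F$ with $s$ nodes, some box $B$ satisfies $\dist(B,H)\ge1/(2N)$ while $\Omega(B,\max_HF)$ cannot be covered by at most $T$ refuted regions.
\end{lemma}
\begin{proof}
\textbf{Parameters.} Recall that $W=M^j$ divides $n$. Put
\[
L=dm\log W,\qquad\gamma=\frac1{10s^2LT},\qquad k=(8s/\gamma)^2,\qquad q=5sL\cdot2^{d+1}k\,\frac nW,\qquad p=\frac1{64s}.
\]
Then $L$, $k$ and $q$ are integers, $n\le2^L$, $N\le2^L$, and $q=O(2^ds^7L^3T^2n/W)$. Since $d<s$ and $\log^4W=O(\sqrt W)$, condition \eqref{eq:large} with $K$ large enough ensures that
\begin{equation}\label{eq:params}
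sq\le n,\qquad 2Cs^4qL\le pn/6,\qquad 8s\,e^{-pn/6}<1/2,
\end{equation}
where $C$ is the constant of Lemma~\ref{lem:count}. In particular $sqN\le2^{2L}$, so for each shape there are at most $e^{pn/6}$ possible sets of hard cells.

\textbf{Choice of $H$.} Mark each cell of each shape in $\cA$ independently with probability $p$. Let $H$ consist of the points of $X$ that lie in no marked cell. A point is excluded with probability at most $8sp=1/8$. By Markov's inequality, the following holds with probability at least $1/2$:
\begin{enumerate}[(a)]
\item $H$ contains at least three quarters of $X$.
\end{enumerate}
A fixed set of at least $n/3$ cells contains no marked cell with probability at most $e^{-pn/3}$. By \eqref{eq:params} and a union bound, the following holds with probability greater than $1/2$:
\begin{enumerate}[(a),start=2]
\item for every $t\in\cA$ and every data set with at least $n/3$ hard $t$-cells, some hard $t$-cell is marked.
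\end{enumerate}
Fix a marking that satisfies (a) and (b).

\textbf{Choice of $B$.} Let $F$ be any KAN with $s$ nodes, and put $\theta=\max_HF$. Apply Lemma~\ref{lem:shape} to its node functions, obtaining $t$ and $Q_1,\dots,Q_s$. We have $|Q_v|\le q\le2^L$. The sets $S_v$ required in Lemma~\ref{lem:exception} need at most $(1+4sL)|Q_v|\le q$ points, and we pad them to exactly $q$ points. Together with the values of the edge functions and $\theta$, they form a data set.

Call $x\in X$ \emph{good} if $x\in H$ and $x$ is heavy for no $(z_v,Q_v,t)$. By (a) and Lemma~\ref{lem:shape}, at least half of $X$ is good. Hence, in at least a third of the $t$-cells, at least a quarter of the grid points are good.

Each such cell $B$ is hard. Indeed, suppose that at most $T$ regions refuted on the samples cover $\Omega(B,\theta)$. Every good $x\in B$ has $z(x)\in\Omega(B,\theta)$. By Lemma~\ref{lem:exception}, it satisfies $z_v(x)\in G$ for one of at most $2s^2LT$ pairs $(v,G)$. Since $x$ is not heavy, the mass of that gap in $B$, with respect to $z_v$, is at most $\gamma$. The fraction of good points in $B$ is then at most $2s^2LT\gamma=1/5$, a contradiction.

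By (b), some hard $t$-cell $B$ is marked. It contains no point of $H$, so $\dist(B,H)\ge1/(2N)$. Since refuted regions are refuted on the samples, $B$ has the required property.
\end{proof}

The main lower bound follows by choosing the family of shapes in two ways.

\begin{theorem}[Lower Bound on Tree Size]\label{thm:lower}
There are absolute constants $c,C>0$ such that the following hold for all $s>d\ge2$ and $0<\eps<1$.
\begin{enumerate}[(a)]
\item $\log T_d(s,\eps)\ge c\,s^{-1/(d-1)}\log(1/\eps)-C(d+\log s)$.
\item If $s\le4^d$, then $\log T_d(s,\eps)\ge c\,d\log(1/\eps)-Cd$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $T=T_d(s,\eps)$, which we may assume to be finite. We first show that if $\{1,\dots,m\}^d$ contains a $j$-separated family of $8s$ shapes, then
\begin{equation}\label{eq:master}
\log T\ge\frac jK\left(\frac{\log(1/\eps)}{m}-4\right)-\log(2^{d+1}ms^2).
\end{equation}
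This is trivial unless the expression in parentheses is positive. In that case, let $M$ be the largest power of two with $M^m\le1/(6\eps)$. Then $M\ge2$ and $\log M\ge\log(1/\eps)/m-4$.

If \eqref{eq:master} fails, Lemma~\ref{lem:hard} applies with $2sT$ in place of $T$. Take the resulting set $H$, and let $f=\dist(\cdot,H)$, which is $1$-Lipschitz. By the definition of $T$, there is a KAN $F$ with $s$ nodes, $\|F-f\|\le\eps$ and $T(F,\eps)\le T$. On the box $B$ given by Lemma~\ref{lem:hard}, we have $f\ge1/(2N)\ge3\eps$, and so
\[
\min_BF-\eps\ \ge\ \eps\ \ge\ \max_HF .
\]
Thus a tree with at most $T$ leaves proves $F>\max_HF$ on $B$. Lemma~\ref{lem:cover} then gives a cover by $2sT$ refuted regions, which is impossible. This proves \eqref{eq:master}.

(a) Take $j=1$ and $m=\lceil(8ds)^{1/(d-1)}\rceil\le17s^{1/(d-1)}$. The coordinate sum takes at most $dm$ values on $\{1,\dots,m\}^d$, so at least $m^{d-1}/d\ge8s$ shapes share one value. Any such family is $1$-separated, and \eqref{eq:master} gives (a).

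(b) Take $h=\lfloor d/2\rfloor\ge d/3$, $j=\lceil h/2\rceil\ge d/6$ and $m=2^{20}$. At most $2^hm^{j-1}$ words in $\{1,\dots,m\}^h$ differ from a given word in fewer than $j$ positions. The usual greedy choice therefore yields at least
\[
m^{h-j+1}/2^h\ge2^{9h}\ge8\cdot4^d\ge8s
\]
words that differ pairwise in at least $j$ positions. Map a word $(a_1,\dots,a_h)$ to the shape
\[
(a_1,\,m+1-a_1,\ \dots,\ a_h,\,m+1-a_h),
\]
with a final coordinate $1$ if $d$ is odd. These shapes are $j$-separated, and \eqref{eq:master} gives (b).
\end{proof}

The difficulty is not caused by a small tolerance or by a nonsmooth target. It persists for polynomials and for a gap that covers almost the whole range of the function.

\begin{corollary}\label{cor:poly}
Fix $s>d\ge2$. There is $\alpha=\alpha_{d,s}>0$ such that, for every sufficiently large integer $\nu$, some polynomial $g:[0,1]^d\to[0,1]$ of degree at most $\nu$ in each variable has the following property. Every KAN $F$ with $s$ nodes and $\|F-g\|\le0.01$ has a box on which $F\ge0.98$, but on which every tree proving $F>0.02$ has more than $\nu^\alpha$ leaves.
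\end{corollary}
\begin{proof}
Take $j=1$ and $m$ as in the proof of Theorem~\ref{thm:lower}(a). Let $M$ be the largest power of two with $N=M^m\le\sqrt\nu/(100d)$. For $\alpha=1/(3Km)$ and large $\nu$, Lemma~\ref{lem:hard} applies with $T=2s\lceil\nu^\alpha\rceil$. Let $g$ be the tensor Bernstein polynomial of degree $\nu$ of the $2N$-Lipschitz function $\min\{1,2N\dist(\cdot,H)\}$. It takes values in $[0,1]$. A binomial proportion has standard deviation at most $1/(2\sqrt\nu)$, so the approximation error is at most $dN/\sqrt\nu\le0.01$. Hence $F\le0.02$ on $H$, and $F\ge0.98$ on the box given by Lemma~\ref{lem:hard}. Now apply Lemma~\ref{lem:cover}.
\end{proof}

\section{Polynomial Kolmogorov--Arnold Networks with Small Trees}\label{sec:upper}

We give two constructions. The first matches Theorem~\ref{thm:lower}, and the second avoids it by strengthening the relaxation. In both, we design continuous edge functions and then pass to polynomials.

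Let $F$ be a layered KAN. Let $U$ be a compact interval containing the $1$-neighborhoods of all its propagated intervals for the whole cube. For $\eta>0$, let $F^\eta$ be a PKAN obtained by replacing each nonzero edge function with a polynomial within $\eta$ of it on $U$. Such polynomials exist by Weierstrass's theorem.

\begin{lemma}\label{lem:perturb}
As $\eta\to0$, the endpoints of the propagated intervals of $F^\eta$ for $B\times\R^{s-d}$ converge to those of $F$, uniformly over all boxes $B$. In particular, these intervals lie in $U$ for small $\eta$, and $\|F^\eta-F\|\to0$.
\end{lemma}
\begin{proof}
We use induction on the nodes. The input intervals are unchanged. If the statement holds for all $u<v$, then the intervals at these nodes lie in $U$ for small $\eta$. Each $\phi_{uv}$ is uniformly continuous on $U$ and is changed there by at most $\eta$, so the statement holds for $v$. The last assertion follows by taking one-point boxes.
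\end{proof}

\subsection{Matching Upper Bound with Univariate Envelopes}

The construction stores minima of $f$ at $m$ scales in each of $d-1$ coordinates, and subdivides a box as in a multi-level range tree \cite{bentley}. Each table of minima is a single GAM.

\begin{theorem}[Upper Bound on Tree Size]\label{thm:upper}
Let $d\ge2$ and $m\ge1$ be integers, let $0<\eps<1$, and let $f$ be $1$-Lipschitz on $[0,1]^d$. There is a four-layer PKAN $F$ with $d+2+3(2m)^{d-1}$ nodes such that $\|F-f\|\le\eps$ and
\[
T(F,\eps)\le(4m)^{d-1}(6/\eps)^{(d-1)/m}.
\]
The trees branch only on inputs.
\end{theorem}
\begin{proof}
Let $M=\lceil(6/\eps)^{1/m}\rceil$, which need not be a power of two here. Put $N=M^m$ and $\delta=1/N\le\eps/6$.

\textbf{The network.} For $a\in\{1,\dots,m\}$ and $\pi\in\{0,1\}$, let $\mathcal I_{a,\pi}$ be the family of intervals $[bM^{-a},(b+1)M^{-a}]$ with $0\le b<M^a$ and $b\equiv\pi\pmod2$. Its members are at least $\delta$ apart. Choose a continuous function $\psi_{a,\pi}$ equal to $b$ on the $\delta/3$-neighborhood of the member with index $b$. Choose a continuous function $\rho_{a,\pi}:\R\to[0,1]$ equal to $0$ on the members and to $1$ outside these neighborhoods.

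For each of the $(2m)^{d-1}$ tuples $\tau=((a_i,\pi_i))_{i<d}$, the first layer contains the nodes
\[
h_\tau=x_d+\sum_{i<d}2N^{i-1}\psi_{a_i,\pi_i}(x_i),\qquad p_\tau=\sum_{i<d}\rho_{a_i,\pi_i}(x_i).
\]
A \emph{tile} of $\tau$ is a product $Y$ of one member of $\mathcal I_{a_i,\pi_i}$ for each $i<d$. If these members have indices $b_i$, put $e(Y)=\sum_{i<d}2N^{i-1}b_i$. Different tiles of $\tau$ receive different even integers. Hence there is a continuous function $\Phi_\tau:\R\to[\min f,\max f]$ with
\[
\Phi_\tau(e(Y)+y)=\min_{Y\times\{y\}}f\qquad\text{for all tiles $Y$ of $\tau$ and all }y\in[0,1].
\]
The second layer contains the nodes $g_\tau=\Phi_\tau(h_\tau)-p_\tau$. The third layer is the node $w=\sum_\tau\exp(\beta g_\tau)$, where $\beta=\delta^{-1}(d-1)\ln(2m)$. The output is
\[
F=\beta^{-1}\ln\max\big\{w,\ \exp(\beta(\min f-d))\big\}.
\]

If $(x_1,\dots,x_{d-1})$ is within $\delta/3$ of a tile $Y$ of $\tau$, then $g_\tau(x)\le\min_{Y\times\{x_d\}}f\le f(x)+\delta$. Otherwise $p_\tau(x)\ge1$, and $g_\tau(x)\le\max f-1\le f(x)$. Since also $g_\tau\ge\min f-d$, we obtain $F\le\max_\tau g_\tau+\delta\le f+2\delta$.

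\textbf{The tree.} Let $B=B_1\times\dots\times B_d$. For $i<d$, let $B_i^+$ be the union of the members of $\mathcal I_{m,0}\cup\mathcal I_{m,1}$ that meet $B_i$. Among the members of all the families $\mathcal I_{a,\pi}$ that lie in $B_i^+$, the maximal ones cover $B_i^+$, and at most $2M$ of them have any given length. Branch at their endpoints. This gives at most $(2mM)^{d-1}$ leaves, each of whose input boxes lies in $Y\times B_d$ for a tile $Y\subseteq\prod_{i<d}B_i^+$ of some $\tau$.

At such a leaf, propagation gives $p_\tau=0$ and $h_\tau\in e(Y)+B_d$. The lower endpoint for $g_\tau$, and hence the lower endpoint for the output, is at least
\[
\min_{Y\times B_d}f\ge\min_Bf-\delta .
\]
Taking $B=\{x\}$ also shows that $F\ge f-\delta$.

Finally, use Lemma~\ref{lem:perturb} to pass to a PKAN $F^\eta$ whose propagated endpoints differ from those of $F$ by at most $\delta$. Then $\|F^\eta-f\|\le3\delta$, and the bound at every leaf is at least $\min_Bf-2\delta\ge\min_BF^\eta-5\delta>\min_BF^\eta-\eps$. Since $M\le2(6/\eps)^{1/m}$, the number of leaves is as stated.
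\end{proof}

\begin{corollary}[Optimal Trade-off]\label{cor:tradeoff}
\leavevmode
\begin{enumerate}[(a)]
\item For each $d\ge2$ there are $c_d,C_d,\eps_d>0$ such that, if $0<\eps<\eps_d$ and
\[
4^d\le s\le c_d\big(\log(1/\eps)/\log\log(1/\eps)\big)^{d-1},
\]
then
\[
c_d\,\frac{\log(1/\eps)}{s^{1/(d-1)}}\ \le\ \log T_d(s,\eps)\ \le\ C_d\,\frac{\log(1/\eps)}{s^{1/(d-1)}}.
\]
\item There are absolute constants $c,C,\eps_0>0$ such that $\eps^{-cd}\le T_d(4^d,\eps)\le\eps^{-Cd}$ for all $d\ge2$ and $0<\eps<\eps_0$.
\end{enumerate}
Both statements remain true if only PKANs are allowed in the definition of $T_d$.
\end{corollary}
\begin{proof}
Since $s\ge4^d\ge d+2+3\cdot2^{d-1}$, there is a largest integer $m\ge1$ with $d+2+3(2m)^{d-1}\le s$, and $m=\Theta_d(s^{1/(d-1)})$. Theorem~\ref{thm:upper} gives
\[
\log T_d(s,\eps)=O_d\big(s^{-1/(d-1)}\log(1/\eps)+\log s\big).
\]
In the range of (a), with $c_d\le1$, we have $d+\log s=O_d(\log\log(1/\eps))$, whereas
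\[
s^{-1/(d-1)}\log(1/\eps)\ge c_d^{-1/(d-1)}\log\log(1/\eps).
\]
For small $c_d$, the main term therefore absorbs the additive terms, both here and in Theorem~\ref{thm:lower}(a). Part (b) follows from Theorem~\ref{thm:lower}(b) and from Theorem~\ref{thm:upper} with $m=1$.
\end{proof}

\subsection{Bounded Trees with Simultaneous Convexification}

In \eqref{eq:relax}, the edges leaving a node may express its value by different convex combinations. We now require them to use the same one.

\begin{definition}[Simultaneous Relaxation]
The \textbf{simultaneous relaxation} over a region is obtained by replacing the second line of \eqref{eq:relax} with
\[
\big(z_u,(y_{uv})_v\big)\in\conv\big\{\big(\zeta,(\phi_{uv}(\zeta))_v\big):\zeta\in I_u\big\}\qquad\text{for every node }u,
\]
where $v$ ranges over the endpoints of the edges leaving $u$.
\end{definition}

Each of these sets is still the convex hull of a curve. For a PKAN and a compact interval, it is an affine image of the convex hull of a moment curve, and so it has a semidefinite representation \cite{nesterov}. The following construction combines Kolmogorov's shifted grids \cite{kolmogorov} with exponential moments, which force a convex combination to concentrate near the box.

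\begin{theorem}[A Fixed Architecture with Bounded Trees]\label{thm:joint}
Let $d\ge2$ and $0<\eps<1$, and let $f$ be $1$-Lipschitz on $[0,1]^d$. There is a five-layer PKAN $F$ with $2d^2+8d+5$ nodes and $\|F-f\|\le\eps$ that has the following property. If the simultaneous relaxation is used in Definition~\ref{def:tree}, then for every box $B$ a tree with $d+2$ leaves proves $F>\min_BF-\eps$ on $B$.
\end{theorem}
\begin{proof}
Put $\delta=\eps/10$, and choose $\beta>0$ with $4de^{-\beta\delta}\le\delta$. For a box $B$, an index $i\le d$ and a sign $\sigma\in\{-1,1\}$, let $u_{i\sigma}=\max_{x\in B}e^{\sigma\beta x_i}$. Note that $u_{i\sigma}\ge e^{-\beta}$.

\textbf{Claim.} Every random point $\xi$ of $[0,1]^d$ satisfies
\begin{equation}\label{eq:moment}
\E f(\xi)+e^\beta\sum_{i,\sigma}\big(\E e^{\sigma\beta\xi_i}-e^{\beta\delta}u_{i\sigma}\big)_+\ \ge\ \min_Bf-3\delta .
\end{equation}

\emph{Proof of the claim.} If a term of the sum exceeds $e^{-\beta}$, the left side is at least $\min f+1\ge\min_Bf$. Otherwise, $\E e^{\sigma\beta\xi_i}\le2e^{\beta\delta}u_{i\sigma}$ for all $i$ and $\sigma$. By Markov's inequality, $\sigma\xi_i>\max_{x\in B}\sigma x_i+2\delta$ with probability at most $2e^{-\beta\delta}$. Hence $\dist(\xi,B)\le2\delta$ with probability at least $1-\delta$. As $f$ varies by at most $1$, we get $\E f(\xi)\ge\min_Bf-3\delta$. This proves the claim.

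\textbf{The network.} For $k=0,\dots,d$, remove from $[0,1]$ the open intervals
\[
\Big(\delta\big(b+\tfrac{k}{d+1}\big),\ \delta\big(b+\tfrac{k+1}{d+1}\big)\Big),\qquad b\in\mathbb Z.
\]
Finitely many disjoint closed intervals of length less than $\delta$ remain. Call their $d$-fold products the \emph{$k$-blocks}. A number is removed for at most one $k$, so each $x\in[0,1]^d$ lies in a $k$-block for some $k$. By positional encoding, as in the proof of Theorem~\ref{thm:upper}, there is a sum $h_k$ of continuous functions of the individual inputs that is constant on each $k$-block and takes different values on different $k$-blocks. Choose a continuous curve $c_k:\R\to[0,1]^d$ that maps the value of each $k$-block to a point of that block.

The first layer consists of the nodes $h_k$ and $a_{i\sigma}=e^{\sigma\beta x_i}$. The second layer consists of
\[
p_k=f(c_k(h_k)),\qquad r_{ki\sigma}=e^{\sigma\beta c_{k,i}(h_k)}-e^{\beta\delta}a_{i\sigma},
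\]
where $c_{k,i}$ is the $i$th coordinate of $c_k$. With $\lambda=\delta^{-1}\ln(d+1)$, the last three layers are
\[
g_k=p_k+e^\beta\sum_{i,\sigma}(r_{ki\sigma})_+,\qquad w=\sum_{k=0}^de^{-\lambda g_k},\qquad
F=\Psi(w):=-\frac1\lambda\ln\max\big\{w,\ e^{-\lambda(\max f+\delta)}\big\}.
\]
The number of nodes is $d+(3d+1)+(d+1)(2d+1)+(d+1)+2=2d^2+8d+5$. If $x$ lies in a $k$-block, then $c_k(h_k(x))$ is within $\delta$ of $x$. All $r_{ki\sigma}(x)$ are then nonpositive, and $F(x)\le g_k(x)\le f(x)+\delta$.

Pass to $F^\eta$, with $\eta$ small enough that all propagated intervals lie in $U$ and $F^\eta\le f+2\delta$. We impose two further smallness conditions on $\eta$ below. Neither depends on the box.

\textbf{The tree.} Consider a solution of the simultaneous relaxation of $F^\eta$ over $\hat R$, for any region $R\subseteq B\times\R^{s-d}$. The constraint at $h_k$ supplies a finitely supported probability distribution on the values of that node. Its image under $c_k$ is a random point $\xi$. This single random point governs all the edges leaving $h_k$, up to an error of $\eta$ on each edge.

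The other edges entering $r_{ki\sigma}$ and $g_k$ approximate convex functions $\phi$, so Jensen's inequality gives $y\ge\phi(z)-\eta$ on each of them. Also $a_{i\sigma}\le u_{i\sigma}+\eta$. Thus the variable $g_k$ is at least the left side of \eqref{eq:moment} minus $O_{d,\beta}(\eta)$. For small $\eta$, every solution satisfies
\begin{equation}\label{eq:gk}
g_k\ge\min_Bf-4\delta\qquad(k=0,\dots,d).
\end{equation}

Put $\theta=\min_Bf-5\delta$. Branch successively on $g_0,\dots,g_d$ at the value $\theta$, always continuing in the child $g_k\ge\theta$. The $d+1$ leaves with $g_k\le\theta$ are infeasible by \eqref{eq:gk}. At the remaining leaf, propagation gives $w\le(d+1)(e^{-\lambda\theta}+\eta)$. Since $\Psi$ is nonincreasing, the output there is at least
\[
\Psi\big((d+1)(e^{-\lambda\theta}+\eta)\big)-\eta .
\]
As $\eta\to0$, this tends to $\theta-\delta$ uniformly in $B$. For small $\eta$ it is therefore at least
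\[
\min_Bf-7\delta\ \ge\ \min_BF^\eta-9\delta\ >\ \min_BF^\eta-\eps .
\]
Finally, the tree for $B=\{x\}$ shows that $F^\eta(x)\ge f(x)-7\delta$, so $\|F^\eta-f\|\le\eps$.
\end{proof}

Theorem~\ref{thm:lower} applies in particular to the network just constructed. The two relaxations can thus be separated on the same PKAN.

\begin{corollary}\label{cor:separation}
There are absolute constants $c,\eps_0>0$ such that, for all $d\ge2$ and $0<\eps<\eps_0$, some PKAN with $2d^2+8d+5$ nodes has the following properties. It lies within $\eps$ of a $1$-Lipschitz function. With the simultaneous relaxation, $d+2$ leaves close the gap to $\eps$ on every box. With the relaxation \eqref{eq:relax}, some box requires at least $\eps^{-cd}$ leaves.
\end{corollary}
\begin{proof}
Take a function $f$ that witnesses Theorem~\ref{thm:lower} for $s=2d^2+8d+5$. Use part (b) when $d\ge3$, since then $s\le4^d$, and part (a) when $d=2$. Apply Theorem~\ref{thm:joint} to $f$.
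\end{proof}

\section{Conclusions}\label{sec:conclusions}

Exact univariate envelopes bound a monotone polynomial GAM exactly on every box \cite{li}. We have shown that this behavior does not extend to small KANs for general Lipschitz functions, however the edge functions and the branching rule are chosen. With at most $4^d$ nodes and small $\eps$, the worst case requires $\eps^{-\Omega(d)}$ leaves. For fixed $d$, additional nodes reduce the exponent at the rate $s^{-1/(d-1)}$ and no faster, throughout the range of Corollary~\ref{cor:tradeoff}. At the top of that range the trees already have polylogarithmic size. Convexifying the edges that leave a node together removes the dependence of the tree size on $\eps$ for a suitably designed network with $O(d^2)$ nodes.

These are worst-case results about tree size. The hard functions are obtained probabilistically and depend on $s$ and $\eps$, and the hard box depends on the network. The results therefore do not conflict with the strong root bounds observed on random networks in \cite{li}. The constants in our exponents are far from optimized. The constructions of Section~\ref{sec:upper} place no bound on the degree, so they give no guarantee on running time.

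It remains open to find the sharp constant in the exponent of Corollary~\ref{cor:tradeoff}(b), and to determine how much of the advantage in Corollary~\ref{cor:separation} survives at low degree. The latter question suggests extending the continuous Graham Scan from the graph of one polynomial to the curve formed by all the polynomials leaving a node.

\end{document}
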